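\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Convergence Proof for the Distributed Inexact
Krasnosel'ski\u{\i}--Mann Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the computation of a common fixed point of finitely many
nonexpansive operators on a real Hilbert space, by agents that communicate over
a time-varying digraph and evaluate their operators with summable errors. Li and
Feng proved that their distributed inexact Krasnosel'ski\u{\i}--Mann (D-IKM)
iteration converges weakly to such a point, with residuals of order $1/\sqrt{k}$
along a subsequence. We give a short, self-contained proof under the same
hypotheses. Each operator output is treated as one more neighbor, so that an
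update is a single convex combination. Following one affine function along paths
of the network then gives one inequality, which controls the disagreement and
the residuals together. No consensus theorem, limit of matrix products, or
absolute probability sequence is needed. Under bounded power regularity, the
same inequality shows that the error-free iteration converges linearly, which
answers a question of Li and Feng.
\end{abstract}

\section{Introduction}\label{s1}

Linear equations and convex feasibility problems whose data are spread over a
network are instances of one task: each agent holds an operator, and the agents
must agree on a point fixed by all the operators. A natural method lets each
agent average the estimates of its neighbors and then apply its own operator.
For projections, this is the constrained consensus algorithm of Nedi\'c,
Ozdaglar, and Parrilo \cite{nop}.

Li and Feng \cite{lf} combined averaging with the Krasnosel'ski\u{\i}--Mann step
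\cite{mann,kras}. Their D-IKM iteration allows arbitrary nonexpansive operators
on a Hilbert space, evaluation errors, and time-varying row-stochastic weights.
Their main theorem \cite[Theorem~1]{lf} gives weak convergence and a rate for
the residuals. Its proof starts from the geometric convergence of products of
the weight matrices, whose limits form a uniformly positive absolute probability
sequence. A Lyapunov function weighted by this sequence shows that the residuals
vanish. Agreement is then obtained separately, by the perturbed consensus
arguments of \cite{xie}.

Several other analyses are available for exact iterations in Euclidean space.
Nedi\'c and Liu \cite{nl} treat projections by means of an absolute probability
sequence and a variance identity, and obtain exponential rates. Fullmer and
Morse \cite{fm} treat paracontractions, with weights drawn from a finite set.
Using strict convexity, they show that sufficiently many consecutive steps form
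a paracontraction for a maximum norm, and they conclude by the
finite-dimensional convergence theorem of \cite{ekn}. Proskurnikov, Calafiore,
and Cao \cite{pcc} generalize that result by first developing a convergence
theory for recurrent averaging inequalities.

The closest of these to our argument is \cite{fm}. The idea of watching the
largest distance to a solution, over a window in which every agent influences
every other, is already there. The decrease shown in \cite{fm} is qualitative,
and compactness is needed to exploit it. We bound it explicitly, in a few lines.
The paper makes two contributions.
\begin{enumerate}
\item Both parts of \cite[Theorem~1]{lf} are derived from one inequality
(Lemma~\ref{l2}). It bounds the diameter of the set of all current estimates
\emph{and} operator outputs, so no separate proof of agreement is required. The
only fact used about the graphs is that certain paths exist.
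\item Under the regularity assumptions of \cite[Theorems~2 and~3]{lf}, the same
inequality gives strong convergence without their smallness condition on the
relaxation parameters. It also improves their polynomial rate for the error-free
iteration to a linear one.
\end{enumerate}

Section~\ref{s2} sets up the problem, and Section~\ref{s3} states the algorithm
and the theorems. Section~\ref{s4} contains the proofs, and Section~\ref{s5}
closes the paper.

\section{Preliminaries and Problem Statement}\label{s2}

{\em Notations:} Throughout, $\mathcal H$ is a real Hilbert space,
$\mathbb N=\{0,1,\ldots\}$, and $[N]=\{1,\ldots,N\}$. We write $B(z;\rho)$ for a
closed ball, $d_X$ for the distance to a set $X$, and $\rightharpoonup$ for weak
convergence.

We use two textbook facts \cite{bc}: bounded sequences in $\mathcal H$ have
weakly convergent subsequences, and closed balls are weakly closed. We also use
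the expansion
\begin{align}
\|v-q\|^2-\|v-p\|^2=2\langle v-p,p-q\rangle+\|p-q\|^2, \label{aff}
\end{align}
which shows that \emph{a difference of two squared distances is an affine
function of $v$}.

Agent $i\in[N]$ holds an operator $F_i:\mathcal H\to\mathcal H$ that is
nonexpansive, i.e., $\|F_i(x)-F_i(y)\|\le\|x-y\|$ for all $x,y$. The agents seek
a point of
\[
X^*:=\{x\in\mathcal H: F_i(x)=x\text{ for all }i\in[N]\},
\]
and we suppose that $X^*\neq\emptyset$. Communication at time $k\in\mathbb N$ is
described by weights $a_{ij,k}\ge0$. The digraph $\mathcal G_k$ on $[N]$ has an
edge from $j$ to $i$ exactly when $a_{ij,k}>0$. The network hypotheses are those
of \cite{lf}.

\begin{assumption}\label{a1}
There are an integer $Q\ge1$ and a number $\underline a\in(0,1)$ such that, for
every $k\in\mathbb N$:
\begin{enumerate}
\item $\mathcal G_{k+1}\cup\cdots\cup\mathcal G_{k+Q}$ is strongly connected;
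\item $\sum_j a_{ij,k}=1$ and $a_{ii,k}>0$ for each $i$, and every nonzero
$a_{ij,k}$ is at least $\underline a$.
\end{enumerate}
\end{assumption}

Put $T:=(N-1)Q+1$. The following counting argument is standard in the consensus
literature; see, e.g., \cite{bhot}.

\begin{lemma}\label{l1}
Under Assumption~\ref{a1}, for all $k\in\mathbb N$ and $i,j\in[N]$ there are
nodes $j=i_1,i_2,\ldots,i_T=i$ such that $\mathcal G_{k+s}$ has an edge from
$i_s$ to $i_{s+1}$ for $1\le s<T$.
\end{lemma}
\begin{proof}
Let $V_1=\{j\}$, and let $V_{s+1}$ consist of the nodes that receive an edge
from $V_s$ in $\mathcal G_{k+s}$. The self-loops give $V_s\subseteq V_{s+1}$. If
$V_{s+Q}=V_s$, then no edge of the strongly connected graph
$\mathcal G_{k+s}\cup\cdots\cup\mathcal G_{k+s+Q-1}$ leaves $V_s$, so $V_s=[N]$.
Thus every $Q$ steps add a node until all are reached, and $V_T=[N]$.
\end{proof}

\section{The D-IKM Iteration}\label{s3}

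From arbitrary points $x_{i,0}\in\mathcal H$, the iteration of \cite{lf}
computes
\begin{align}
\hat x_{i,k}&=\sum_{j=1}^N a_{ij,k}x_{j,k},\nonumber\\
x_{i,k+1}&=\hat x_{i,k}
+\alpha_{i,k}\big(F_i(\hat x_{i,k})+\epsilon_{i,k}-\hat x_{i,k}\big).
\label{alg}
\end{align}
Here $\epsilon_{i,k}\in\mathcal H$ is an evaluation error, and
$\alpha_{i,k}\in[\alpha,1-\alpha]$ for a fixed $\alpha\in(0,1/2]$. The theorem
to be reproved is the following.

\begin{theorem}[Li and Feng \cite{lf}]\label{t1}
Suppose that Assumption~\ref{a1} holds and that
$\sum_k\|\epsilon_{i,k}\|<\infty$ for each $i\in[N]$. Then:
\begin{enumerate}
\item the sequences $\{x_{i,k}\}_{k\in\mathbb N}$ are bounded, and there is
$x^*\in X^*$ such that $x_{i,k}\rightharpoonup x^*$ for every $i\in[N]$;
\item there are indices $k_1<k_2<\cdots$ such that
\begin{align}
\max_{i\in[N]}\|F_i(x_{i,k_l})-x_{i,k_l}\|=O\big(1/\sqrt{k_l}\big).
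\label{rate}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{s4a}.
\end{proof}

\begin{remark}
Under these hypotheses, (\ref{rate}) can fail for the whole sequence. Take
$N=1$, $\mathcal H=\mathbb R$, $F_1=0$, $\alpha_{1,k}=1/2$, and $x_{1,0}=0$. Let
$\epsilon_{1,k}=2^{-m}$ if $k=8^m-1$ with $m\ge1$, and $\epsilon_{1,k}=0$
otherwise. Then $x_{1,k+1}=(x_{1,k}+\epsilon_{1,k})/2$, so the residual at
$k=8^m$ is at least $k^{-1/3}/2$.
\end{remark}

More can be said under the condition that Li and Feng call bounded power
regularity.

\begin{assumption}\label{a2}
For each bounded $\Theta\subset\mathcal H$ there is $\kappa\ge0$ such that
$d_{X^*}(x)\le\kappa\sum_{i=1}^N\|F_i(x)-x\|$ on $\Theta$.
\end{assumption}

\begin{theorem}\label{t2}
Add Assumption~\ref{a2} to the hypotheses of Theorem~\ref{t1}. Then
$\|x_{i,k}-x^*\|\to0$ for every $i\in[N]$. If all the errors are zero, then
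$\|x_{i,k}-x^*\|=O(\lambda^k)$ for some $\lambda\in(0,1)$.
\end{theorem}
\begin{proof}
See Section~\ref{s4b}.
\end{proof}

\begin{remark}
Let $X_i$ be the fixed point set of $F_i$. The hypothesis of
\cite[Theorem~2]{lf} is that bounds $d_{X^*}\le\kappa_0\max_i d_{X_i}$ and
$d_{X_i}(x)\le\kappa_i\|F_i(x)-x\|$ hold on bounded sets. Chaining them gives
Assumption~\ref{a2}. Hence Theorem~\ref{t2} contains
\cite[Theorems~2 and~3]{lf}, which give a polynomial rate and require small
$\alpha_{i,k}$. Whether the rate is linear is asked in \cite[Remark~2]{lf}.
\end{remark}

\section{Convergence Analysis: Proofs of Theorems \ref{t1} and \ref{t2}}
\label{s4}

\subsection{Proof of Theorem \ref{t1}}\label{s4a}

Let $y_{i,k}:=F_i(\hat x_{i,k})+\epsilon_{i,k}$ be the operator output. Then
(\ref{alg}) reads
\begin{align}
x_{i,k+1}=\sum_{j=1}^N(1-\alpha_{i,k})a_{ij,k}\,x_{j,k}
+\alpha_{i,k}\,y_{i,k}. \label{cc}
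\end{align}
This is a convex combination. Its nonzero coefficients, which include those of
$x_{i,k}$ and $y_{i,k}$, are at least $\delta:=\alpha\underline a$. Define
\begin{gather*}
S_k:=\{x_{i,k},\,y_{i,k}:i\in[N]\},\qquad
D_k:=\operatorname{diam}S_k,\\
e_k:=\max_i\|\epsilon_{i,k}\|,\qquad
r_k=r_k(z):=\max_i\|x_{i,k}-z\|,
\end{gather*}
where $z\in X^*$ is arbitrary.

Nonexpansiveness has two immediate consequences. First,
$\|F_i(x_{j,k})-F_i(\hat x_{i,k})\|\le\|x_{j,k}-\hat x_{i,k}\|\le D_k$ and
$\|F_i(\hat x_{i,k})-x_{j,k}\|\le e_k+D_k$. Hence, for all $i,j\in[N]$,
\begin{align}
\|F_i(x_{j,k})-x_{j,k}\|\le g_k:=2D_k+e_k. \label{res}
\end{align}
Second, $\|y_{i,k}-z\|\le\|\hat x_{i,k}-z\|+e_k\le r_k+e_k$. With (\ref{cc}),
this gives
\begin{align}
S_k\subset B(z;r_k+e_k),\qquad r_{k+1}\le r_k+e_k. \label{ball}
\end{align}

It remains to control $D_k$. The idea is that an average of points in a ball can
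lie near the boundary only if the points carrying substantial weight are close
together.

\begin{lemma}\label{l2}
Let $c:=\delta^T/4$ and $\sigma_k:=e_k+\cdots+e_{k+T-1}$. For all $z\in X^*$ and
$k\in\mathbb N$,
\begin{align}
cD_k^2\le(r_k+\sigma_k)^2-r_{k+T}^2. \label{key}
\end{align}
\end{lemma}
\begin{proof}
Put $\rho:=r_k+\sigma_k$. By (\ref{ball}), the ball $B(z;\rho)$ contains
$S_k,\ldots,S_{k+T-1}$. Choose $u=x_{i,k+T}$ with $\|u-z\|=r_{k+T}$, and set
\[
f(v):=\rho^2-\|v-z\|^2+\|v-u\|^2 .
\]
The function $f$ is affine by (\ref{aff}), and $f(v)\ge\|v-u\|^2\ge0$ on the
ball.

By the triangle inequality, some $p\in S_k$ has $\|p-u\|\ge D_k/2$. Say
$p\in\{x_{j,k},y_{j,k}\}$. Take the path from $j$ to $i$ given by
Lemma~\ref{l1}, and consider the points
\[
p,\quad x_{i_1,k+1},\quad x_{i_2,k+2},\quad\ldots,\quad x_{i_T,k+T}=u .
\]
Each point before $u$ has coefficient at least $\delta$ in the combination
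(\ref{cc}) that defines the next one. Applying $f$ to that combination and
dropping the other terms, which are nonnegative, shows that each value of $f$
along the list is at least $\delta$ times the preceding value. Therefore
\[
\rho^2-r_{k+T}^2=f(u)\ge\delta^Tf(p)\ge\delta^T\|p-u\|^2\ge cD_k^2.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By (\ref{ball}), the nonnegative sequence $r_k+\sum_{l\ge k}e_l$ is
nonincreasing. Hence $r_k(z)$ converges for every $z\in X^*$, the iterates are
bounded, and $r_k+\sigma_k\le R:=r_0+\sum_l e_l$. Now (\ref{key}) gives
$cD_k^2\le r_k^2-r_{k+T}^2+2R\sigma_k$. The differences telescope and
$\sum_k\sigma_k\le TR$, so
\begin{align}
c\sum_{k=0}^\infty D_k^2\le3TR^2. \label{sum}
\end{align}
Thus $\sum_k g_k^2<\infty$. Since $\sum_{k\ge1}1/k$ diverges, we have
$g_k\le1/\sqrt k$ for infinitely many $k$. By (\ref{res}), this proves
statement~2).

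For statement~1) we use the classical argument of Opial \cite{opial}, written
out in full. Let $w_k:=x_{1,k}$. For each $z\in X^*$, the number $\|w_k-z\|$
differs from $r_k(z)$ by at most $D_k\to0$, so it converges. Let $p$ be the weak
limit of a subsequence of $\{w_k\}$. Along that subsequence, (\ref{aff}) gives,
for every $q\in\mathcal H$,
\begin{align}
\|w_k-q\|^2-\|w_k-p\|^2\to\|p-q\|^2. \label{op}
\end{align}

First take $q=F_i(p)$. By (\ref{res}) and nonexpansiveness,
$\|w_k-q\|\le g_k+\|w_k-p\|$. As $g_k\to0$ and $\{w_k\}$ is bounded, the limit
in (\ref{op}) is at most $0$. So $F_i(p)=p$ for every $i$, that is, $p\in X^*$.

Next let $q$ be the weak limit of any other subsequence. Then $p,q\in X^*$, so
the left side of (\ref{op}) converges along the whole sequence. Its limit is
$\|p-q\|^2$ and, on exchanging $p$ and $q$, also $-\|p-q\|^2$. Hence $q=p$.

The bounded sequence $\{w_k\}$ thus has exactly one weak subsequential limit
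$x^*$, and $x^*\in X^*$. Therefore $w_k\rightharpoonup x^*$. Finally,
$\|x_{i,k}-w_k\|\le D_k\to0$ gives $x_{i,k}\rightharpoonup x^*$ for every $i$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}\label{s4b}

We combine (\ref{key}) with regularity in the way that is usual for centralized
methods \cite{bnp}. Let $\kappa$ be the constant of Assumption~\ref{a2} for the
bounded set $\{x_{1,k}:k\in\mathbb N\}$. Put $L:=2N\kappa+1$ and
$d_k:=\inf_{z\in X^*}r_k(z)$. By (\ref{res}),
\begin{align}
d_k\le D_k+d_{X^*}(x_{1,k})\le LD_k+N\kappa e_k, \label{reg}
\end{align}
so $d_k\to0$ by (\ref{sum}). For $z\in X^*$, (\ref{ball}) shows that the ball
$B(z;r_k(z)+\sum_{l\ge k}e_l)$ contains all iterates from time $k$ on. It
therefore contains their weak limit $x^*$. Using the triangle inequality through
$z$ and taking the infimum over $z$, we get
\begin{align}
\|x_{i,k}-x^*\|\le2d_k+\sum_{l\ge k}e_l\to0. \label{str}
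\end{align}

Now let all errors be zero. Since $D_k$ does not depend on $z$, (\ref{key}) and
(\ref{reg}) give
\[
d_{k+T}^2\le d_k^2-cD_k^2\le(1-c/L^2)\,d_k^2 .
\]
Also, $d_k$ is nonincreasing by (\ref{ball}). Hence (\ref{str}) yields
\[
\|x_{i,k}-x^*\|\le2d_0\,(1-c/L^2)^{\lfloor k/T\rfloor/2},
\]
which is the claim with $\lambda=(1-c/L^2)^{1/(2T)}$. \qed

\section{Conclusion}\label{s5}

The convergence theorem for the D-IKM iteration has been reduced to the single
inequality (\ref{key}). Summing it gives the residual rate and, by Opial's
argument, weak convergence. Iterating it gives linear convergence in the
regular, error-free case. The constant $c$ is exponentially small in $T$, and we
have not tried to optimize it. We have not treated the randomized
block-coordinate algorithm of \cite{lf}, nor the question of whether
(\ref{rate}) holds along the whole sequence when there are no errors.

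\end{document}
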